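# The Risk of Estimating the Expected Gradient Outerproduct under Every Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected gradient outerproduct (EGOP) of a regression function measures how strongly each input direction affects the output. Trivedi, Wang, Kpotufe and Shakhnarovich bounded the error of a finite-difference estimator, under conditions on the mass and the boundary of the input distribution $\mu$.

We remove all conditions on $\mu$. For $\beta$-Hölder regression functions on $[0,1]^d$, one estimator is consistent exactly when the EGOP is identifiable. If $\beta\ge\max\{d/2,1+d/4\}$, the local minimax risk at every $\mu$ is given by an explicit modulus, and the estimator attains it without knowing $\mu$. The bounds match up to logarithms, and up to constants when $\beta>1+d/2$. The smoothness threshold cannot be lowered. As an application we obtain minimax rates for inputs of any dimension above $d-1$, including singular ones.

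## 1 INTRODUCTION

A regression function $f(x)=\mathbb E[Y\mid X=x]$ of many variables usually changes faster in some directions than in others. These directions are recorded by the EGOP,

$$M_\mu(f)\triangleq\mathbb E_{X\sim\mu}\,\nabla f(X)\nabla f(X)^\top ,$$

which is used for dimension reduction and for learning metrics.

The difficulty of estimating this matrix depends on the geometry of $\mu$. If some of the inputs lie close to a hypersurface, the derivative across it contributes fully to the EGOP but has little effect on the labels. The same happens when inputs form tight clusters. Regularity assumptions on $\mu$ exclude such cases without saying what they cost.

We show that the cost is captured by one quantity. With $\mathcal F$ the unit Hölder ball, let

$$\omega_\mu(t)\triangleq\sup\big\{\mathbb E_\mu|\nabla g|:\ g\in\mathcal F,\ \mathbb E_\mu g^2\le t^2\big\}.$$

Consistent estimation is possible if and only if $\omega_\mu(0)=0$. From an exact smoothness threshold onwards, the best error achievable near $\mu$ from $n$ samples is $\omega_\mu(n^{-1/2})$, up to at most a logarithmic factor. The gradient enters through its $L^1$ norm, although the EGOP is quadratic.

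The estimator forms no pointwise gradient estimates. It splits the labels into halves $\mathbf Y_1,\mathbf Y_2$ and estimates each entry by $\mathbf Y_1^\top H\mathbf Y_2$, where $H$ solves a convex problem built from the inputs.

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 contains the main theorem, and Section 5 derives explicit rates.

## 2 SUMMARY OF RELEVANT WORK

Our starting point is Theorem 1 of Trivedi et al. [16], extended to vector outputs in [15]. It assumes $\mu(B(x,h))\gtrsim h^d$ on the input space, and consistency further needs little mass near the boundary. For a Lipschitz gradient and uniform inputs on a cube, its bound is no smaller than $n^{-1/(2d+4)}$ up to logarithms, and no lower bound is given. For Lipschitz gradients our Theorem 2 gives $n^{-1/\max\{4,d\}}$, up to logarithms, under every bounded density. The estimator of [16] is much cheaper than ours and does not take the smoothness as an input.

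Faster rates are known under more structure. Samarov [13] obtains root-$n$ rates for derivative functionals when the input density is smooth. Yuan et al. [19] obtain root-$n$ subspace recovery through a smoothed surrogate of the EGOP, with a known density. Recent work studies local EGOPs [9] and subspace recovery from kernel regressors [20]. For the related problem of variance estimation, [1] treats rough input densities. None of these determines the EGOP risk at a general $\mu$.

Several ideas are borrowed. Moduli of continuity characterize the risk for linear functionals [3], and [11] gives distribution-specific risks for linear recovery over ellipsoids. Quadratic estimators of quadratic functionals go back to [2, 4]. Choosing their coefficients by convex programming over a semidefinite lifting is due to Juditsky and Nemirovski [8], and our estimator is a split-sample version of that idea; see [6] for averaged linear functionals. Our lower bounds use random signs as in [7] and correlated perturbations as in [12]. The level-set estimate behind Section 5 is related to the Glaeser inequalities of [5]. The new step is to bound the value of the convex problem by $\omega_\mu$, uniformly over $\mu$.

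## 3 SETUP AND DEFINITIONS

We observe $n\ge3$ i.i.d. pairs $(X_i,Y_i)$. The law $\mu$ of $X$ is an arbitrary probability measure on $[0,1]^d$. We write $\mathbb E_n$ for the average over the $X_i$, and $\|g\|_\mu^2=\mathbb E_\mu g^2$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$.

Fix $\beta>1$ and $m=\lceil\beta\rceil-1$. Let $T_yg$ be the Taylor polynomial of degree $m$ at $y$. Define $\|g\|_\beta$ as the least $L$ such that

$$|\partial^\alpha g(x)|\le L,\qquad|\partial^\alpha(g-T_yg)(x)|\le L|x-y|^{\beta-|\alpha|}\tag{1}$$

for all $x,y\in[0,1]^d$ and $|\alpha|\le m$. The same definition applies to vector-valued maps. The ball $\mathcal F=\{g:\|g\|_\beta\le1\}$ is compact in $C^1$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d$ and $\beta$.

### 3.1 ESTIMATING THE EGOP

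Split the sample into halves $(\mathbf X_1,\mathbf Y_1)$ and $(\mathbf X_2,\mathbf Y_2)$, each of size at least $n/3$. For a function $g$, let $\theta(g)\in\mathbb R^p$, $p\lesssim n$, list the derivatives $\partial^\alpha g$, $|\alpha|\le m$, at the distinct sample inputs.

Restricted to these inputs, (1) reads $\max_r|\ell_r^\top\theta(g)|\le L$ for $O(n^2)$ known vectors $\ell_r$. These include the coordinate vectors, so

$$\mathcal C\triangleq\{\Gamma\succeq0:\ \ell_r^\top\Gamma\ell_r\le1\text{ for all }r\}$$

is compact and convex.

Fix an entry $(a,b)$. Let $S_k$ be the selection matrix with $S_k\theta(g)=g(\mathbf X_k)$. Let $Q$ satisfy $\theta(g)^\top Q\,\theta(g')=\mathbb E_n\,\partial_ag\,\partial_bg'$. Define

$$J(H)\triangleq\max_{\Gamma\in\mathcal C}\Big\{|\langle Q-S_1^\top HS_2,\Gamma\rangle|+\|HS_2\Gamma^{1/2}\|_F+\|H^\top S_1\Gamma^{1/2}\|_F\Big\}+\|H\|_F .$$

This function is convex and coercive. It is evaluated by maximizing two concave functions over $\mathcal C$, one for each sign of the first term, so the problem has size polynomial in $n$. Let $H$ be the minimizer of least Frobenius norm, and set

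$$(\hat M_n)_{ab}\triangleq\mathbf Y_1^\top H\,\mathbf Y_2,\qquad\rho_{ab}\triangleq J(H).$$

### 3.2 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

**A1 (Noise).** $\operatorname{Var}(Y\mid X)\le1$.

**A2 (Smoothness).** $f\in\mathcal F$.

The unit bounds are a normalization. If $\operatorname{Var}(Y\mid X)\le\sigma^2$ and $\|f\|_\beta\le L$, the same estimator satisfies all our upper bounds multiplied by $\max\{L,\sigma\}^2$, because it is homogeneous of degree two in the labels.

Let $R_n(\mu)$ be the supremum of $\mathbb E\|\hat M_n-M_\mu(f)\|_2$ over laws with marginal $\mu$ that satisfy A1 and A2. We compare it with the local minimax risk

$$R_n^*(\mu)\triangleq\inf_{T}\ \sup_{\nu\in\mathcal N(\mu)}\ \sup_{\text{A1, A2}}\mathbb E\|T-M_\nu(f)\|_2,\qquad\mathcal N(\mu)\triangleq\{\nu:\ \mu/2\le\nu\le2\mu\}.$$

Here the inputs are drawn from the probability measure $\nu$, and the estimator $T$ may be designed for $\mu$.

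The modulus $\omega_\mu$ is nondecreasing and at most $\sqrt d$. Rescaling $g$ shows that, for $\lambda\ge1$ and $t>0$,

$$\omega_\mu(\lambda t)\le\lambda\,\omega_\mu(t),\qquad\mathbb E_\mu|\nabla g|\le\omega_\mu(t)\big(\|g\|_\beta+\|g\|_\mu/t\big).\tag{2}$$

Finally, put $t_n=n^{-1/2}$ if $\beta>d/2$, and $t_n=n^{-\beta/d}\log^2n$ otherwise.

## 4 CONSISTENCY AND OPTIMALITY OF THE ESTIMATOR $\hat M_n$

The main difficulty is that $\mu$ supplies no bandwidth, and no basis in which both the observations and the functional are diagonal. We therefore work with the dual of the convex problem, and reduce its solution to scalar functions to which (2) applies.

**Theorem 1 (Main).** *Assume A1 and A2, and let $\beta_*=\max\{d/2,\,1+d/4\}$.*

*(a) Let $\beta>1$ and $\mu$ be arbitrary. If $\omega_\mu(0)=0$, then $R_n(\mu)\to0$. If $\omega_\mu(0)>0$, no estimator is consistent for all $f\in\mathcal F$.*

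*(b) Let $\beta\ge\beta_*$. For every $\mu$ and every $n\ge3$,*

$$\omega_\mu(n^{-1/2})\ \lesssim\ R_n^*(\mu)\ \le\sup_{\nu\in\mathcal N(\mu)}R_n(\nu)\ \lesssim\ L_n\,\omega_\mu(n^{-1/2}),$$

*where $L_n=1$ if $\beta>1+d/2$, and $L_n=\log^4n$ otherwise.*

*(c) Let $1<\beta<\beta_*$. There is $\kappa>0$ such that, for each large $n$, some $\mu$ satisfies $R_n^*(\mu)\ge n^\kappa\omega_\mu(n^{-1/2})>0$.*

*Proof.* The entries of $\nabla f\nabla f^\top$ are bounded by 1, so their sample averages have variance at most $1/n$. With Lemma 1 below, this gives

$$R_n(\mu)\lesssim n^{-1/2}+\max_{a,b}\mathbb E\rho_{ab}.\tag{3}$$

Lemma 8 bounds the right side.

For (a), compactness of $\mathcal F$ gives $\omega_\mu(t)\downarrow\omega_\mu(0)$ as $t\downarrow0$. If the limit is zero, (6) tends to zero by dominated convergence. Otherwise some $g\in\mathcal F$ vanishes $\mu$-almost everywhere and has $M_\mu(g)\ne0$. Then $f=g$ and $f=0$ generate the same data and have different EGOPs.

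For (b), every $\nu\in\mathcal N(\mu)$ satisfies $\omega_\nu(t)\le2\omega_\mu(\sqrt2t)\le3\omega_\mu(t)$. If $\beta>1+d/2$, sum the geometric series in (6). Otherwise use (7), (2) and $t_n\le n^{-1/2}\log^2n$. The lower bound is Lemma 9.

Part (c) is Lemma 10, with positivity from Lemma 2. □

**Remark.** Every absolutely continuous $\mu$ has $\omega_\mu(0)=0$, since the gradient of a $C^1$ function vanishes at Lebesgue-almost every zero. The mass and boundary assumptions of [16] also imply $\omega_\mu(0)=0$: by Borel–Cantelli, $\mu$-almost every point is then a limit of support points along each coordinate axis.

**Remark.** To obtain confidence $1-\delta$, take entrywise medians over $k=\lceil8\log(d^2/\delta)\rceil\le n/3$ disjoint blocks. By the Markov and Hoeffding inequalities, the error is at most $4d\,R_{\lfloor n/k\rfloor}(\mu)$ with probability at least $1-\delta$.

**Lemma 1.** *Given the inputs, $|(\hat M_n)_{ab}-\mathbb E_n\partial_af\,\partial_bf|$ has expectation at most $\rho_{ab}$.*

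*Proof.* Write $\theta=\theta(f)$ and $\mathbf Y_k=S_k\theta+\eta_k$. The error equals

$$\theta^\top(S_1^\top HS_2-Q)\theta+\eta_1^\top HS_2\theta+\theta^\top S_1^\top H\eta_2+\eta_1^\top H\eta_2 .$$

By A1, the last three terms have second moments at most $|HS_2\theta|^2$, $|H^\top S_1\theta|^2$ and $\|H\|_F^2$. By A2, $\theta\theta^\top\in\mathcal C$. □

From now on we fix $(a,b)$ and write $\rho=\rho_{ab}$. Proofs not given in the text are in Appendix A.

### 4.1 BOUND ON $\mathbb E_n|\nabla g|$

We need a sample version of (2). The first lemma shows that the modulus is always large enough to absorb the sampling errors.

**Lemma 2.** *For every $\mu$ and $0<t\le1$, $\omega_\mu(t)\gtrsim t^{(\beta-1)/\beta}$.*

*Proof.* Let $h=t^{1/\beta}$. For small $c$, both $ch^\beta\sin(x^1/h)$ and $ch^\beta\cos(x^1/h)$ are feasible. The norms of their gradients sum to at least $ch^{\beta-1}$ at every point. □

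**Lemma 3.** *There is $\xi\ge1$, a function of the inputs with $\mathbb E\xi\lesssim1$, such that for $k=1,2$ and all $g$,*

$$\|g\|_\mu\lesssim n^{-1/2}|g(\mathbf X_k)|+\xi\,t_n\|g\|_\beta .$$

**Lemma 4.** *There is $\zeta\ge1$, a function of the inputs with $\mathbb E\zeta\lesssim1$, such that for $k=1,2$, all $t\ge t_n$ and all $g$,*

$$\mathbb E_n|\nabla g|\lesssim\zeta\,\omega_\mu(t)\Big(\|g\|_\beta+\frac{|g(\mathbf X_k)|}{t\sqrt n}\Big).$$

*Proof.* Let $Z=\sup_{g\in\mathcal F}\big|(\mathbb E_n-\mathbb E_\mu)|\nabla g|\big|$. The class $\{|\nabla g|:g\in\mathcal F\}$ has sup-norm metric entropy $O(u^{-d/(\beta-1)})$ at radius $u$ [18, Theorem 2.7.1]. Dudley's bound, truncated at $\epsilon=n^{-(\beta-1)/\max\{2\beta,d\}}$, gives

$$\mathbb EZ\lesssim\epsilon+n^{-1/2}\int_\epsilon^{\sqrt d}u^{-d/(2\beta-2)}\,du\lesssim\epsilon\lesssim\omega_\mu(t_n).$$

The last step is Lemma 2. Now use $\mathbb E_n|\nabla g|\le Z\|g\|_\beta+\mathbb E_\mu|\nabla g|$, then (2) and Lemma 3. The claim follows with $\zeta=\xi+Z/\omega_\mu(t_n)$. □

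### 4.2 BOUNDING $\rho$

Throughout this subsection the inputs are fixed.

#### 4.2.1 The Dual Problem

We use Whitney's extension theorem [14, Chapter VI, Theorem 4]. It provides a linear map $\mathcal E$ from $\mathbb R^p$ to functions, with $\theta(\mathcal Ey)=y$ and $\|\mathcal Ey\|_\beta\lesssim\max_r|\ell_r^\top y|$. The constant does not depend on the points.

**Lemma 5.** *There are a map $\Phi:[0,1]^d\to\mathbb R^p$ and a symmetric matrix $D$ with $\|D\|_2\le1$ such that:*

*(i) $\rho\le\mathbb E_n\langle\partial_a\Phi,D\,\partial_b\Phi\rangle$.*

*(ii) $\|\Phi\|_\beta\lesssim1$. For a standard Gaussian vector $z$ and any $p\times p$ matrix $G$,*

$$\mathbb E_z\|\langle Gz,\Phi\rangle\|_\beta\lesssim\|G\|_2\min\{\sqrt{\operatorname{rank}G},\sqrt{\log n}\}.$$

*(iii) Let $B_k$ have rows $\Phi(X_i)^\top$, $X_i\in\mathbf X_k$. There are $U_1,U_2,V$ of Frobenius norm at most 1 with*

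$$B_1DB_2^\top=U_1B_2^\top+B_1U_2^\top+V.\tag{4}$$

*Proof.* On the compact convex set of pairs with $\Gamma\in\mathcal C$ and $-\Gamma\preceq\Delta\preceq\Gamma$, consider

$$\langle Q-S_1^\top HS_2,\Delta\rangle+\|HS_2\Gamma^{1/2}\|_F+\|H^\top S_1\Gamma^{1/2}\|_F+\|H\|_F .\tag{5}$$

This is continuous, concave in $(\Gamma,\Delta)$ and convex in $H$. Taking $\Delta=\pm\Gamma$ shows that its maximum over pairs is at least $J(H)\ge\rho$. By Sion's minimax theorem, one pair makes (5) at least $\rho$ for every $H$.

For this pair write $\Delta=\Gamma^{1/2}D\Gamma^{1/2}$ with $D$ symmetric and $\|D\|_2\le1$. Define $\Phi$ by $\langle y,\Phi\rangle=\mathcal E(\Gamma^{1/2}y)$, so that $B_k=S_k\Gamma^{1/2}$. Setting $H=0$ gives (i).

Next, $\|\langle y,\Phi\rangle\|_\beta\lesssim\max_r|\langle\Gamma^{1/2}\ell_r,y\rangle|$, and the $O(n^2)$ vectors $\Gamma^{1/2}\ell_r$ have norm at most 1. Cauchy–Schwarz and the Gaussian maximal inequality give (ii).

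Finally, replace $H$ by $\lambda H$ in (5) and let $\lambda\to\infty$. For all $H$,

$$\langle H,B_1DB_2^\top\rangle\le\|HB_2\|_F+\|H^\top B_1\|_F+\|H\|_F .$$

The right side is the support function of the compact convex set of all right sides of (4). This proves (iii). □

#### 4.2.2 Splitting the Dual Matrix

We write $D$ as two pieces, each of which is small when seen through one half of the sample. The exponent $1/4$ below is the source of the threshold $1+d/4$.

**Lemma 6.** *There are two decompositions $D=D_1+D_2^\top$ with the following properties, for $k=1,2$ and every orthogonal projection $\Pi$ of rank at most $N$, where $N\ge1$.*

*(I) In the first, $\|D_k\|_2\le3$ and $\|B_kD_k\Pi\|_F\le3N^{1/2}$.*

*(II) In the second, $\|D_k\|_2\lesssim\log n$ and $\|B_kD_k\Pi\|_F\lesssim N^{1/4}\log n$.*

*Proof.* (I) Let $P_k$ project onto the right singular vectors of $B_k$ with singular value above 1. Let $B_k^+$ be the pseudoinverse of $B_kP_k$. Then $B_k^+B_k=P_k$, and each of $B_k^+$, $B_kB_k^+$ and $B_k(I-P_k)$ has spectral norm at most 1. Set

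$$D_1=B_1^+U_1P_2+B_1^+V(B_2^+)^\top+(I-P_1)D,\qquad D_2=B_2^+U_2P_1+(I-P_2)DP_1 .$$

Multiplying (4) by $B_1^+$ on the left and $(B_2^+)^\top$ on the right shows that $D=D_1+D_2^\top$. Both $\|D_k\|_2$ and $\|B_kD_k\|_2$ are at most 3.

(II) Take singular value decompositions $B_1v_i=\sigma_iu_i$ and $B_2v'_l=\sigma'_lu'_l$, where $(v_i)$ and $(v_l')$ are orthonormal bases of $\mathbb R^p$. Put $d_{il}=v_i^\top Dv'_l$ and

$$D_1=\sum_{\sigma_i\le\sigma'_l}d_{il}\,v_iv_l'^\top,\qquad D_2^\top=D-D_1 .$$

The bound on $\|D_k\|_2$ is the triangular truncation bound of [10], which we recall. Replace the singular values by their ranks among the at most $2p$ distinct values. Group the retained entries by the first binary digit in which the two ranks differ, with ties as one more group. Each of the $O(\log n)$ groups consists of submatrices with disjoint rows and disjoint columns, so it has norm at most 1.

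For $0<\sigma_i\le\sigma_l'$, equation (4) gives

$$\sigma_i\sigma'_ld_{il}=\sigma'_l\,u_i^\top U_1v'_l+\sigma_i\,v_i^\top U_2^\top u'_l+u_i^\top Vu'_l .$$

Multiplying by $\min\{\sigma_i,1\}/\sigma_l'$ yields

$$\min\{\sigma_i,\sigma_i^2\}\,|d_{il}|\le|u_i^\top U_1v'_l|+|v_i^\top U_2^\top u'_l|+|u_i^\top Vu'_l| .$$

Let $r_i=|\Pi D_1^\top v_i|^2$. Squaring and summing gives $\sum_i\min\{\sigma_i^2,\sigma_i^4\}r_i\le9$. Also $\sum_ir_i\le N\|D_1\|_2^2$. Applying Cauchy–Schwarz to the terms with $\sigma_i\le1$,

$$\|B_1D_1\Pi\|_F^2=\sum_i\sigma_i^2r_i\le9+3\sqrt N\,\|D_1\|_2 .$$

Exchanging the two halves handles $D_2$. □

#### 4.2.3 Main Result of this Section

Let $\mathcal V_j\subset\mathbb R^p$ be the span of the vectors $\partial^\alpha\Phi(y)$, $|\alpha|\le m$, as $y$ ranges over the centers of dyadic cubes of side at least $2^{-j}$. Put $\mathcal V_{-1}=\{0\}$. Let $\Pi_j$ project onto $\mathcal V_j\ominus\mathcal V_{j-1}$; its rank is $O(2^{jd})$.

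**Lemma 7.** *For any decomposition $D=D_1+D_2^\top$, let $A_{kj}=\max_{c\le d}\mathbb E_n|\Pi_jD_k^\top\partial_c\Phi|$. Then*

$$\rho\lesssim\sum_{k=1,2}\sum_{j\ge0}2^{-j(\beta-1)}A_{kj}.$$

*Moreover $A_{kj}\lesssim\|D_k\|_2$, and for every $t\ge t_n$,*

$$A_{kj}\lesssim\zeta\,\omega_\mu(t)\Big(\|D_k\|_2\min\{2^{jd/2},\sqrt{\log n}\}+\frac{\|B_kD_k\Pi_j\|_F}{t\sqrt n}\Big).$$

*Proof.* By (1), $\partial_c\Phi(x)$ is within $O(2^{-j(\beta-1)})$ of $\mathcal V_j$. Hence $\partial_c\Phi=\sum_j\Pi_j\partial_c\Phi$ and $|\Pi_j\partial_c\Phi|\lesssim2^{-j(\beta-1)}$. The first claim follows from Lemma 5(i) and

$$\langle\partial_a\Phi,D\partial_b\Phi\rangle=\sum_j\langle\Pi_jD_1^\top\partial_a\Phi,\Pi_j\partial_b\Phi\rangle+\sum_j\langle\Pi_j\partial_a\Phi,\Pi_jD_2^\top\partial_b\Phi\rangle .$$

The second claim follows from $\|\Phi\|_\beta\lesssim1$.

For the third, let $g=\langle D_k\Pi_jz,\Phi\rangle$ with $z$ standard Gaussian. Then $\partial_cg(x)$ is centered Gaussian with standard deviation $|\Pi_jD_k^\top\partial_c\Phi(x)|$. So $A_{kj}\lesssim\mathbb E_z\mathbb E_n|\nabla g|$. Also $g(\mathbf X_k)=B_kD_k\Pi_jz$. Apply Lemma 4 to $g$ and average over $z$, using Lemma 5(ii). □

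### 4.3 FINAL BOUND ON $R_n(\mu)$

**Lemma 8.** *For every $\mu$ and $\beta>1$,*

$$R_n(\mu)\lesssim\sum_{j\ge0}2^{-j(\beta-1)}\min\{1,\,2^{jd/2}\omega_\mu(t_n)\},\tag{6}$$

$$R_n(\mu)\lesssim\omega_\mu(t_n)\log^2n\qquad\text{provided }\beta\ge1+d/4,\tag{7}$$

$$R_n(\mu)\lesssim\sqrt{\log n}\,\sum_{j\ge0}2^{-j(\beta-1)}\,\omega_\mu\big(t_n+2^{jd/2}n^{-1/2}\big).\tag{8}$$

*Proof.* By Lemma 2, $n^{-1/2}\lesssim\omega_\mu(t_n)$, so only the second term of (3) matters. Apply Lemma 7, recalling that $\mathbb E\zeta\lesssim1$ and $t_n\sqrt n\ge1$.

Decomposition (I) with $t=t_n$ gives (6). The same decomposition with $t=t_n+2^{jd/2}n^{-1/2}$ gives (8).

Decomposition (II) with $t=t_n$ gives

$$A_{kj}\lesssim\zeta\log n\cdot\min\big\{1,(\sqrt{\log n}+2^{jd/4})\,\omega_\mu(t_n)\big\}.$$

Use the second bound in the minimum for the $O(\log n)$ levels with $2^{j(\beta-1)}\le\sqrt n$, and the first for the remaining levels. When $\beta-1\ge d/4$, this gives (7). □

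**Remark (continuous gradients).** Part (a) extends to gradients with any given concave modulus of continuity $\varpi$. Take $m=1$ and replace $|x-y|^{\beta-|\alpha|}$ in (1) by $|x-y|^{1-|\alpha|}\varpi(|x-y|)$. Whitney's theorem still holds [14, Chapter VI, §4.6], so Lemmas 1, 5 and 6 are unchanged. Repeat the proof of Lemma 7 with decomposition (I) and only the two projections onto $\mathcal V_j$ and $\mathcal V_j^\perp$. For every $j$,

$$\rho\lesssim\varpi(2^{-j})+2^{jd/2}\max_k\sup\{\mathbb E_n|\nabla g|:g\in\mathcal F,\ |g(\mathbf X_k)|\le1\},$$

with constants depending on $d$ and $\varpi$. By compactness and the uniform law of large numbers, the supremum has limit superior at most $\omega_\mu(0)$ almost surely. Since $\rho\le J(0)\le1$, we get $\mathbb E\rho\to0$ whenever $\omega_\mu(0)=0$.

### 4.4 LOWER BOUNDS ON $R_n^*(\mu)$

**Lemma 9.** *For every $\mu$ and $\beta>1$, $R_n^*(\mu)\gtrsim\omega_\mu(n^{-1/2})$.*

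*Proof.* Let $g$ attain $\omega=\omega_\mu(n^{-1/2})$. After a possible change of sign, some coordinate $a$ has $\mathbb E_\mu(\partial_ag)_+\ge\omega/(2d)$.

Let $d\mu'=Z^{-1}(1+\mathbf 1\{\partial_ag>0\})\,d\mu$, with normalizing constant $Z\in[1,2]$. Then $\mu'\in\mathcal N(\mu)$ and

$$Z\,\mathbb E_{\mu'}\partial_ag-\mathbb E_\mu\partial_ag\ge\omega/(2d).$$

So $|\mathbb E_\nu\partial_ag|\ge\omega/(6d)$ for some $\nu\in\{\mu,\mu'\}$.

Under this $\nu$, take $f_\pm=(x^a\pm g)/2$ with standard Gaussian noise. The $(a,a)$ entries of the two EGOPs differ by $\mathbb E_\nu\partial_ag$. The Kullback–Leibler divergence between the samples is $n\|g\|_\nu^2/2\le1$. Le Cam's two-point bound completes the proof. □

Below $\beta_*$, two further obstructions appear. For $\beta<1+d/4$, many slopes of random sign can hide in the noise. For $\beta<d/2$, slopes can be correlated with unknown masses of clusters that are rarely sampled twice.

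**Lemma 10.** *If $\beta<1+d/4$ or $\beta<d/2$, there is $\kappa>0$ such that, for each large $n$, some $\mu$ has $R_n^*(\mu)\ge n^\kappa\omega_\mu(n^{-1/2})$.*

For $\beta<\beta_*$ we thus have consistency and the bounds of Lemma 8, but we do not determine $R_n^*(\mu)$ at every $\mu$.

## 5 RATES FOR INPUTS OF DIMENSION ABOVE $d-1$

For $0<s\le1$ and $K\ge6$, let $\mathcal D_s$ consist of the $\mu$ that give mass at most $Kr^{d-1+s}$ to every axis-parallel cube of side $r\le1$. For $s=1$ these are the densities bounded by $K$, with arbitrary support and no lower bound. For $s<1$ the class contains singular measures. At $s=0$ it would contain measures on a hyperplane, under which the EGOP is not identifiable.

Constants in this section may also depend on $s$ and $K$. Let

$$\gamma_1=\frac{s(\beta-1)}{s(\beta-1)+1},\qquad\gamma_2=\frac{2s}{s+2},\qquad\gamma=\min\{\gamma_1,\gamma_2\}.$$

**Theorem 2.** *Assume A1 and A2. For every $\beta>1$,*

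$$\sup_{\mu\in\mathcal D_s}R_n(\mu)\lesssim n^{-\gamma\min\{1/2,\,\beta/d\}}(\log n)^{O(1)} .$$

*For large $n$, every estimator has worst-case risk $\gtrsim n^{-\gamma/2}$ over $\mathcal D_s$. Hence for $\beta\ge d/2$ the minimax rate is $n^{-\gamma/2}$ up to logarithms. It is exactly $n^{-\gamma/2}$ if $\beta>1+d/2$ and $\gamma_1\ne\gamma_2$.*

For bounded densities and $\beta\ge d/2$, the exponent is $\min\{(\beta-1)/(2\beta),\,1/3\}$. No amount of smoothness improves on $n^{-1/3}$ in this class.

*Proof.* By (8) and Lemma 11 below, the risk is at most a power of $\log n$ times

$$t_n^\gamma+\sum_j2^{-j(\beta-1)}\min\{1,2^{jd}/n\}^{\gamma/2}\lesssim t_n^\gamma+\big(n^{-\gamma/2}+n^{-(\beta-1)/d}\big)\log n .$$

Since $\gamma\le(\beta-1)/\beta$, this is the stated upper bound. The version without logarithms follows from Theorem 1(b) and Lemma 11. The lower bound follows from Lemmas 9 and 11. □

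**Lemma 11.** *For $\mu\in\mathcal D_s$ and $0<t\le1$, $\omega_\mu(t)\lesssim t^\gamma$, with an extra factor $\log(e/t)$ if $\gamma_1=\gamma_2$. For each small $t$ there is $\mu$ with $\mathcal N(\mu)\subset\mathcal D_s$ and $\omega_\mu(t)\gtrsim t^\gamma$.*

## A Omitted proofs

*Proof of Lemma 3.* By homogeneity let $g\in\mathcal F$. Let $g_j$ equal $T_{x_E}g$ on each dyadic cube $E$ of side $2^{-j}$ and center $x_E$, and let $g_{-1}=0$. Let $j_n$ be the least integer with $2^{j_nd}\ge n$. By (1), $|g-g_{j_n}|\lesssim n^{-\beta/d}\le t_n$.

On $E$, the polynomial $g_j-g_{j-1}$ has coefficients $O(2^{-j\beta})$ in the basis $(2^j(x-x_E))^\alpha$. Thus $g_{j_n}=\langle u,\psi\rangle$, where the coordinates run over $|\alpha|\le m$ and cubes of level $j\le j_n$, and

$$\psi_{E,\alpha}(x)=\frac{c}{j+1}\big(2^j(x-x_E)\big)^\alpha\mathbf 1_E(x),\qquad|u_{E,\alpha}|\lesssim(j+1)2^{-j\beta}.$$

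Here $c$ is a constant for which $|\psi(x)|\le1$.

Fix one half of the sample, of size $n'$. Put $W_i=\psi(X_i)\psi(X_i)^\top$ and $\Sigma=\mathbb EW_i$. Since $0\preceq W_i\preceq I$, we have $e^{-W_i}\preceq I-W_i/2$, and so $\log\mathbb Ee^{-W_i}\preceq-\Sigma/2$. Let $\Lambda$ be diagonal, with entry $2dj$ at the coordinates of level $j$. Then $\operatorname{tr}e^{-\Lambda}\lesssim1$.

For a fixed symmetric $A$ and a random symmetric $W$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{A+W}\le\operatorname{tr}e^{A+\log\mathbb Ee^W}$ [17, Corollary 3.3]. Applying this once per observation,

$$\mathbb E\operatorname{tr}\exp\Big(\tfrac{n'}2\Sigma-\sum_iW_i-\Lambda\Big)\le\operatorname{tr}e^{-\Lambda}\lesssim1 .$$

Let $\lambda$ be the positive part of the top eigenvalue of the matrix in the exponent. Then $\mathbb Ee^\lambda\lesssim1$, and simultaneously for all $g$,

$$\tfrac{n'}2\|g_{j_n}\|_\mu^2\le|g_{j_n}(\mathbf X_k)|^2+u^\top(\Lambda+\lambda I)u .$$

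The last term satisfies

$$u^\top(\Lambda+\lambda I)u\lesssim(1+\lambda)\sum_{j\le j_n}(j+1)^32^{j(d-2\beta)}\lesssim(1+\lambda)\,nt_n^2.$$

Replace $g_{j_n}$ by $g$, and let $\xi$ be the sum of $\sqrt{1+\lambda}$ over the two halves. □

*Proof of Lemma 10.* Divide $[0,1]^d$ into $N=h^{-d}$ cells of side $h$ and centers $y_k$, where $1/h$ is an even integer. Let $\mu$ be uniform on the union of the concentric cubes $E_k$ of side $w\le h/2$.

For $g\in\mathcal F$, Taylor approximation and the equivalence of norms on polynomials give

$$\sup_{E_k}|\nabla g|\lesssim w^{-1}\Big(N\int_{E_k}g^2d\mu\Big)^{1/2}+w^{\beta-1}.$$

Averaging over $k$,

$$\omega_\mu(n^{-1/2})\lesssim n^{-1/2}/w+w^{\beta-1}.\tag{9}$$

Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. With $\tau=ch^{\beta-1}$, let

$$u_k(x)=\tau(x^1-y_k^1)\,\chi\Big(\frac{x-y_k}h\Big),\qquad v_k(x)=\tau w\,\chi\Big(\frac{x-y_k}h\Big).$$

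For small $c$, any sum that takes one of $0,\pm u_k,\pm v_k$ from each cell lies in $\mathcal F$. In both cases below, $Y\in\{-1,1\}$ has mean $f(X)$, so A1 holds.

*Case $\beta<1+d/4$.* Take $h\asymp n^{-\epsilon}$ and $w=N^{1/4}/(\tau\sqrt n)$. For small fixed $\epsilon>0$ and large $n$, we have $w\le h/2$ and $w^{\beta-1}\le\tau N^{-1/4}$. So (9) is $O(\tau N^{-1/4})$.

Compare $f=0$ with $f=\sum_k\varepsilon_ku_k$, where the $\varepsilon_k$ are independent random signs. The $(1,1)$ entries of the EGOP are $0$ and $\tau^2$. With $f'$ an independent copy of $f$, the mixture likelihood ratio has second moment

$$\mathbb E(1+\mathbb E_\mu ff')^n\le\cosh^N\Big(\frac{n\tau^2w^2}{12N}\Big)\le e^{1/288}.$$

Hence $R_n^*(\mu)\gtrsim\tau^2$. This exceeds (9) by a factor of order at least $\tau N^{1/4}\asymp h^{\beta-1-d/4}$, a positive power of $n$.

*Case $\beta<d/2$.* Take $N\asymp n^{1+\epsilon}$ and $\tau w=c_1\sqrt N/n$, with $c_1$ a small constant. Then

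$$w/h\asymp n^{(1+\epsilon)(1/2+\beta/d)-1},$$

which is a negative power of $n$ for small fixed $\epsilon>0$. By (9), $\omega_\mu(n^{-1/2})\lesssim\tau\big(n^{-\epsilon/2}+(w/h)^{\beta-1}\big)$. It remains to show that $R_n^*(\mu)\gtrsim\tau$.

Group the cells into pairs $(k,k')$. Independently for each pair, draw a random sign $\varepsilon$ and a fair coin. Define $g$ and $q=d\nu/d\mu$ on that pair as follows.

- Heads: $g=\varepsilon u_k$, with $q=1+\varepsilon/2$ on $E_k$ and $q=1-\varepsilon/2$ on $E_{k'}$.
- Tails: $g=\varepsilon v_k$, with $q=1-\varepsilon(x^1-y_k^1)/(2w)$ on $E_k$ and $q=1$ on $E_{k'}$.

Each pair has $\nu$-mass $2/N$, and $\nu\in\mathcal N(\mu)$. Averaging over the draws, $\mathbb E[g(x)q(x)]=0$ on the support of $\mu$, whereas $\mathbb E\int\partial_1g\,d\nu=\tau/8$.

Consider the two priors given by $f_\pm=(x^1\pm g)/4$ with design $\nu$. Under them,

$$M_\nu(f_\pm)_{11}=\tfrac1{16}\Big(1+\int(\partial_1g)^2d\nu\pm2\int\partial_1g\,d\nu\Big).$$

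The two prior means differ by $\tau/32$. By independence across pairs, both standard deviations are $O(\tau/\sqrt N)$.

Condition on the pair into which each observation falls. This assignment has the same law under both priors and is independent of the draws, so the data from different pairs are conditionally independent.

A pair with one observation has the same law under both priors, because $\mathbb E[q(x)(1+yf_\pm(x))]$ does not depend on the sign. A pair with $r\ge2$ observations contributes squared Hellinger distance $O(r\tau^2w^2)$. This follows from joint convexity, since $|f_\pm|\le1/2$ and $|f_+-f_-|\le\tau w$ on the support.

The expected number of observations that share their pair with another is at most $2n^2/N$. So the total squared Hellinger distance is $O(c_1^2)$. For small $c_1$, the two mixtures are within total variation $1/2$. Therefore $R_n^*(\mu)\ge\tau/128-O(\tau/\sqrt N)$. □

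*Proof of Lemma 11.* Let $g\in\mathcal F$ and write $h_v=v^{1/(\beta-1)}$.

*Step 1: volume.* For each coordinate $b$ and all $u,v>0$,

$$\operatorname{vol}\{|g|\le u,\ |\partial_bg|\ge v\}\lesssim u/(vh_v).\tag{10}$$

The set is empty if $v>1$. Otherwise cut each line parallel to $e_b$ into $O(1/h_v)$ segments, on each of which $\partial_bg$ is within $v/4$ of a polynomial $P$ of degree less than $m$. In a segment, $\{|P|\ge3v/4\}$ contains $\{|\partial_bg|\ge v\}$ and consists of at most $2m$ intervals. On each interval $g$ is monotone with $|\partial_bg|\ge v/2$, so $\{|g|\le u\}$ has length at most $4u/v$ there. Fubini's theorem gives (10).

*Step 2: mass.* For each coordinate $a$, $0<v\le1$ and $w>0$,

$$\mu\{|g|\le vw,\ |\partial_ag|\ge v\}\lesssim w^s/h_v .\tag{11}$$

This is trivial if $w\ge ch_v$, for a small constant $c$. Otherwise tile $[0,1]^d$ by equal cubes of side between $w/2$ and $w$. For a tile $E$ that meets the set at a point $y$, put $P=T_yg$ and $v_E=\max_b\sup_E|\partial_bP|\ge v$.

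A polynomial of bounded degree is at least a fixed multiple of its supremum, in absolute value, on half of any cube. This follows by rescaling and compactness. Also $|\nabla g-\nabla P|\lesssim c^{\beta-1}v$ on $E$. So for small $c$, some $b$ has $|\partial_bg|\gtrsim v_E$ on half of $E$, while $|g|\lesssim v_Ew$ on all of $E$.

By (10), the number of tiles with $v_E\in[2^lv,2^{l+1}v)$ is $O(w^{1-d}/h_{2^lv})$. Sum over $l\ge0$ and multiply by $Kw^{d-1+s}$ to get (11).

*Step 3: the modulus.* If $\|g\|_\mu\le t$, then (11) and Chebyshev's inequality give

$$\mu\{|\partial_ag|\ge v\}\lesssim\inf_{w>0}\Big(\frac{t^2}{v^2w^2}+\frac{w^s}{h_v}\Big)\lesssim\big(t\,v^{-1/\gamma_1}\big)^{\gamma_2}.$$

Integrate this over $v\in[t^{\gamma_1},1]$, and use the bound 1 for smaller $v$. This proves the upper bound.

*Step 4: extremal designs.* Let $X^1$ have law $\lambda$, and let the other coordinates be independent and uniform. In both constructions below, $\lambda$ gives mass at most $3r^s$ to each interval of length $r\le1$. Hence $\mathcal N(\mu)\subset\mathcal D_s$.

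First, let $\lambda$ be uniform on the union of the intervals $[kh,kh+h^{1/s}]$, $0\le k<1/h$, where $1/h$ is an integer and $h^{\beta-1+1/s}\asymp t$. For small $c$, the function $g=ch^\beta\sin(2\pi x^1/h)$ lies in $\mathcal F$ and has $\|g\|_\mu\le t$. It satisfies $\mathbb E_\mu|\nabla g|\gtrsim h^{\beta-1}\asymp t^{\gamma_1}$.

Second, let $w=t^{2/(s+2)}\le1/4$. Let $\lambda$ spread mass $w^s$ uniformly on $[0,w]$ and the rest uniformly on $[1/2,1]$. Take a fixed $g\in\mathcal F$ that equals $cx^1$ for $x^1\le1/4$ and vanishes for $x^1\ge1/2$. Then $\|g\|_\mu^2\le w^{s+2}=t^2$ and $\mathbb E_\mu|\nabla g|=cw^s=ct^{\gamma_2}$. □
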